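# Agnostic Learning of Pattern Languages with at Most Three Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that pattern languages with at most three variables, erasing or nonerasing, can be learned agnostically in polynomial time. The length of the pattern and the number of variable occurrences are unrestricted. The distribution of labelled examples is arbitrary apart from a bound on the length of the strings, on which the time depends polynomially. The result extends to arbitrary Boolean functions of $s$ one-variable patterns and a fixed number of three-variable patterns, in time polynomial also in $s$. The hypotheses are thresholded linear combinations rather than patterns. The paper also addresses a question of Mitchell, Scheffer, Sharma and Stephan on unions of length-bounded patterns. For length bound 2 these unions are agnostically learnable in time polynomial also in the alphabet size, while such a learner for length bound 3 would learn DNF formulas in polynomial time. Patterns with four or more variables are not covered.

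## 1 Introduction

A pattern is a string of constants and variables. Its language consists of the words obtained by replacing each variable by a string, the same string at all of its occurrences. Angluin [1] introduced the *nonerasing* pattern languages, in which these strings are nonempty. Shinohara [18] introduced the *erasing* ones, in which they may be empty.

Efficient learning of these languages requires some restriction. Schapire [16] showed that the full class is not PAC-learnable in polynomial time with any hypotheses, unless P/poly = NP/poly. The most studied restriction is a bound on the number of variables. Angluin [1] gave a polynomial-time algorithm for finding a descriptive one-variable pattern. Ko and Hua [10] showed that its natural extension to two variables meets an NP-complete subproblem. Kearns and Pitt [8] learned $k$-variable patterns, for fixed $k$, under a product assumption on the substitutions. In all of this work the examples are labelled without error.

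Mitchell, Scheffer, Sharma and Stephan [13] proved that even the one-variable pattern languages have unbounded VC-dimension. A distribution-free learner must therefore be allowed to depend on the length of the examples. They also considered the agnostic model [9], in which the labels are arbitrary and the learner has to predict almost as well as the best member of the class. They learned patterns of constant length in this model by enumeration, and they left open whether unions of such patterns can be learned efficiently.

Later agnostic results cover the substring patterns $XcY$ [5] and classes of finite VC-dimension defined over automatic structures [2]. Neither applies when variables repeat freely. In that case a single word can be generated by exponentially many patterns, even with one variable. To our knowledge, no polynomial-time agnostic learner was known for two-variable patterns, or for unions of an unbounded number of one-variable patterns.

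Our main result, Theorem 7, covers both classes and also patterns with three variables. For every fixed $t$, the Boolean functions of $s$ one-variable patterns and $t$ three-variable patterns are agnostically learnable in time polynomial in $s$ and in the length of the examples. The number $t$ cannot be left unbounded, even for unions of two-variable patterns, unless DNF formulas are learnable in polynomial time (Theorem 8).

The proof rests on two structural facts.

* On words of one length, $s$ one-variable pattern languages have only polynomially many distinct intersections, and inclusion-exclusion over them has small coefficients (Section 3).
* The occurrences of a three-variable pattern in a sample fall into two parts. One is covered by polynomially many one-variable patterns. The other is determined by a constant number of examples (Sections 4 and 5).

Together these reduce learning to a linear program.

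The final step uses the $L_1$ regression method of Kalai, Klivans, Mansour and Servedio [7]. Section 4 uses the theorem of Nowotka and Saarela [14] on one-variable word equations. Theorem 4 is an analogue, in the presence of constants, of part of the classification by Budkina and Markov [3]. The closest predecessors of Theorem 5 are the bounds of Saarela [15] and of Holub and Žemlička [6], which depend on the length of the equations, and the constant bound in [14] for three-variable equations without constants. Linear algebra on substitutions of fixed lengths was used in [15].

## 2 Preliminaries

The alphabet $\Sigma$ is finite and has at least two letters. (Over one letter there are only $m+1$ words of length at most $m$, and learning is trivial.) The empty word is $\epsilon$, and $X,Y,Z$ are variables. If $\pi$ is a pattern in one variable, then $\pi(z)$ is the result of replacing that variable by $z$. A word is *primitive* if it is nonempty and not a proper power.

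**Agnostic Learning.** Examples are drawn from an arbitrary distribution on $\Sigma^{\le m}\times\{0,1\}$. An agnostic learner for a class must output, with probability at least $1-\delta$, a hypothesis of error at most $\mathrm{opt}+\varepsilon$. Here $\mathrm{opt}$ is the least error of a member of the class. The hypothesis need not belong to the class, but it must be evaluable in polynomial time.

**Substitutions and Rank.** A *substitution* $h$ is a morphism from patterns to words that fixes the letters of $\Sigma$. Its target alphabet may contain further letters, called *markers*. By its *images* we mean the images of the variables. Its *kernel* is the set of equations $u=v$ between patterns such that $h(u)=h(v)$.

Call $h$ *reduced* if no proper free submonoid of the target monoid contains $\Sigma$ and all images. Passing to the smallest free submonoid that contains them, every $h$ factors as $\theta\circ h_0$, where $h_0$ is reduced and $\theta$ is injective and fixes $\Sigma$. The *rank* of $h$ is the number of markers of $h_0$.

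A reduced substitution on $k$ variables has the following standard properties [12, Section 1.2].

**(R1)** Every marker is the first letter of some image and the last letter of some image.

**(R2)** If the substitution is not injective, it has at most $k-1$ markers.

**(R3)** The images and $\Sigma$ generate the free group on the target alphabet.

Property (R3) holds because the positive words in a subgroup form a free submonoid. It implies that the numbers of occurrences of a marker in the images have greatest common divisor 1. It also implies that different markers have different vectors of occurrence numbers. We need one more observation.

**(R4)** Suppose two words have first letters $\alpha,\beta$ and last letters $\alpha,\beta$, each in some order, and together with $\Sigma$ generate the free group on $\Sigma\cup\{\alpha,\beta\}$. Then they are the letters $\alpha$ and $\beta$.

Indeed, no letters cancel in a reduced product of these generators and their inverses.

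**Stacks.** Let $h_1,\dots,h_r$ be substitutions into $\Sigma^*$ with the same vector of image lengths. Writing their images one above another gives a substitution $H$ into $(\Sigma^r)^*$, called their *stack*. Here a letter $c\in\Sigma$ is identified with $(c,\dots,c)$. The kernel of $H$ is the intersection of the kernels of the $h_i$.

With at most three variables, at most four of the $h_i$ already have this intersection. To see this, read words as integers in base $|\Sigma|$. For fixed image lengths, the value of $h(u)$ is an affine function of the values of the images. It therefore suffices to choose substitutions whose value vectors affinely span those of the others.

**One-Variable Equations.** We use the following result of Nowotka and Saarela [14], whose infinite case is due to Laine and Plandowski [11].

**(NS)** The solution set of a nontrivial one-variable equation with constants either has at most three elements or equals $(PQ)^*P$ for some words $P,Q$ with $PQ$ primitive.

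## 3 Intersections of one-variable pattern languages

A *slice* is a set $\{\pi(z):z\in\Sigma^\ell\}$, where $\ell\ge1$ and $\pi$ has no variable other than $X$. If $X$ does not occur, the slice is a single word. Otherwise it is *proper*. The words of a given length in a one-variable pattern language, erasing or not, form a slice or the empty set.

A proper slice $S$ determines its pattern $\pi_S$: the size of $S$ gives $\ell$, and the positions at which its words vary give the occurrences of $X$. The *profile* of $S$ is the triple $(a,b,N)$, where $\pi_S$ has $N$ occurrences of $X$, with $a$ constants before the first and $b$ after the last. Order profiles by $\le$ in the first two coordinates and by divisibility in the third. Their join is then computed by maximum, maximum and least common multiple.

**Theorem 1.** *If two slices $S,S'$ have at least two words in common, then $S\cap S'$ is a proper slice. Its pattern is $\pi_S(\rho)$ for some one-variable pattern $\rho$, and its profile is the join of the profiles of $S$ and $S'$.*

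**Proof:** Each common word gives a solution of $\pi_S(X)=\pi_{S'}(Y)$. Let $H$ be the stack of all these solutions. Its rank is at most 1 by (R2). It is not 0, since there are two different solutions.

Write $H=\theta\circ h_0$, where $h_0$ is reduced with one marker $\alpha$, and put $\rho=h_0(X)$ and $\rho'=h_0(Y)$. Then $\pi_S(\rho)=\pi_{S'}(\rho')$. Regard $\alpha$ as a variable of length $|\theta(\alpha)|$. The resulting slice lies in both $S$ and $S'$ and contains every common word.

By (R1), one of $\rho,\rho'$ begins with $\alpha$ and one of them ends with $\alpha$. By (R3), their numbers of occurrences of $\alpha$ are coprime. This gives the profile. ∎

In particular, if $F\subseteq S$ are proper slices, then $\pi_F=\pi_S(\rho)$ and the profile of $S$ is at most that of $F$. The profiles are equal only if $\rho=X$, that is, only if $F=S$.

Fix $n\ge1$ and slices $S_1,\dots,S_s\subseteq\Sigma^n$, and add the slice $S_0=\Sigma^n$. Let $\mathcal F$ be the set of those intersections of these slices that contain at least two words. All members of $\mathcal F$ are proper slices.

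**Theorem 2.** $|\mathcal F|\le(s+1)^4n$.

**Proof:** We show that every $F\in\mathcal F$ is determined by four of the slices and an integer between 1 and $n$.

Write $\pi_F=g_0Xg_1X\cdots Xg_N$ with $g_e\in\Sigma^*$, and let $J=\{j:F\subseteq S_j\}$. For $j\in J$ write $\pi_F=\pi_{S_j}(\rho_j)$, and let $k_j$ be the number of occurrences of $X$ in $\rho_j$. Each $k_j$ divides $N$, and by Theorem 1 their greatest common divisor is 1. Moreover,

$$g_e=g_{e'}\quad\text{whenever } 0<e,e'<N \text{ and } e\equiv e'\not\equiv0 \pmod{k_j}. \tag{1}$$

Among the slices indexed by $J$, choose $S'$ with the largest first profile coordinate, $S''$ with the largest second coordinate, and $S_i$ with the least $k_i$. If $k_i=1$, then $S'\cap S''\cap S_i$ has the profile of $F$ and so equals $F$. Assume $k_i>1$.

Take $j\in J$ with $k_i\nmid k_j$, and put $d=\gcd(k_i,k_j)$. We claim that the sequence $g_1,\dots,g_{k_i-1}$ has period $d$. Let $e\equiv e'\pmod d$ be two of its indices. Since $k_j\ge k_i\ge2d$, some nonzero residue $f$ modulo $k_j$ is congruent to $e$ modulo $d$. By the Chinese remainder theorem there are two indices between 1 and $N-1$ that are congruent to $f$ modulo $k_j$, and to $e$ and $e'$ respectively modulo $k_i$. Hence (1) gives $g_e=g_{e'}$.

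All periods obtained in this way are at most $k_i/2$, and their greatest common divisor is 1. By the theorem of Fine and Wilf [12], a sequence of length at least $d+d'-\gcd(d,d')$ with periods $d,d'$ has period $\gcd(d,d')$. So $g_1,\dots,g_{k_i-1}$ all equal one word $c$.

Fix one such $j$ and put $G=S'\cap S''\cap S_i\cap S_j$. Write $\pi_G=\pi_{S_i}(\sigma)$ and $\pi_F=\pi_G(\rho)$, so that $\rho_i=\sigma(\rho)$. The pattern $\rho$ begins and ends with $X$, because $F$ and $G$ agree in the first two profile coordinates. The pattern $\sigma$ contains $X$ at least twice, because $k_i\nmid k_j$.

Consecutive variables in both $\sigma$ and $\rho$ are therefore separated by $c$. Thus $c$ can be read from $G$ and $S_i$, and $\rho=X(cX)^{r-1}$ for some $r\le n$. ∎

Inclusion-exclusion over $s$ sets ordinarily has $2^s$ terms. Theorem 2 reduces the number of distinct terms, and the profiles control their coefficients. The *weight* of a linear combination is the sum of the absolute values of its coefficients.

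**Theorem 3.** *On $\Sigma^n$, every Boolean function of the memberships in $S_1,\dots,S_s$ is a linear combination of indicator functions of slices, of weight at most $9(s+1)^9n^3$.*

**Proof:** Let $f$ be the function. For $F\in\mathcal F$, let $\varphi(F)$ be its value on the membership vector whose $j$-th bit says whether $F\subseteq S_j$. Define numbers $c_F$ recursively by

$$\sum_{G\in\mathcal F,\ G\supseteq F}c_G=\varphi(F).$$

Fix $F$, with profile $\tau=(a,b,N)$. For a profile $\lambda\le\tau$, let $G_\lambda$ be the intersection of all $G\in\mathcal F$ that contain $F$ and have profile at most $\lambda$. The slice $S_0$ is one of these. By Theorem 1 the profile of $G_\lambda$ is at most $\lambda$. So these $G$ are exactly the members of $\mathcal F$ that contain $G_\lambda$, and their coefficients sum to $\varphi(G_\lambda)$.

The only member that contains $F$ and has profile $\tau$ is $F$ itself. Möbius inversion in the order of profiles therefore gives

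$$c_F=\sum_{\lambda\le\tau}\mu(\lambda,\tau)\,\varphi(G_\lambda).$$

This order is a product of two chains and a divisor lattice. At most $2\cdot2\cdot N$ of the values $\mu(\lambda,\tau)$ are nonzero, and they equal $\pm1$. Hence $|c_F|\le4n$.

For a word $w$, let $F(w)$ be the intersection of the $S_j$ that contain it. If $F(w)\in\mathcal F$, then

$$\sum_{G\in\mathcal F}c_G1_G(w)=\varphi(F(w))=f(w).$$

Otherwise $F(w)=\{w\}$. Intersecting the slices one at a time, we then find $\{w\}=F\cap S_j$ for some $F\in\mathcal F$ and $j\ge1$. So there are at most $s|\mathcal F|$ such words. Correct the sum at each of them by a multiple of $1_{\{w\}}$. The total weight is at most

$$4n|\mathcal F|+s|\mathcal F|\,(1+4n|\mathcal F|)\le9(s+1)^9n^3. \qquad ∎$$

## 4 Equations between three-variable patterns

Two patterns that produce the same word under a substitution form an equation in its kernel. This section shows that a constant number of substitutions of rank at least 2 impose all the constraints that any number of them can. The first step is to put one substitution into a convenient form.

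**Theorem 4.** *A noninjective substitution of rank 2 on three variables has the same kernel as a reduced substitution with two markers, one of which is missing from some image.*

**Proof:** Call a substitution with markers $\alpha,\beta$ *spanning* if it satisfies (R3). Suppose $h=\theta\circ h_0$ is spanning and noninjective, with $h_0$ reduced and $\theta$ injective. Then $h_0$ has at most two markers by (R2), and at least two because $h$ is spanning.

Each marker of $h_0$ is sent by $\theta$ to a word containing a marker. So the images of $h_0$ are no longer than those of $h$ and contain no more marker occurrences. If $\beta$ is missing from $h(X)$, then any marker whose $\theta$-image contains $\beta$ is missing from $h_0(X)$. We may therefore reduce at any time, and it suffices to find a spanning substitution with the given kernel and a missing marker.

Let $v_\alpha,v_\beta\in\mathbb N^3$ count the markers in the three images. We use induction on $v_\alpha+v_\beta$ in lexicographic order, and then on the total length of the images. Let $h$ be reduced, and assume that both markers occur in every image. Name them so that $v_\beta<v_\alpha$ lexicographically. Choose an equation $u=v$ in the kernel whose sides differ in their first symbols and in their last symbols.

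Suppose the first symbols are a variable $X$ and a constant $c$. Then $h=h_1\circ\sigma$, where $\sigma$ replaces $X$ by $cX$. The substitution $h_1$ is spanning, noninjective and shorter, with the same marker counts. Apply the induction hypothesis to $h_1$ and compose the result with $\sigma$. The same argument applies at the right end.

So assume that both sides begin and end with variables. Then two of the images begin with the same letter. By (R1), that letter is a marker and the third image begins with the other marker. The same holds at the right end.

Consequently, the part of an image before its first $\beta$ is either $\epsilon$ or one fixed word $S$ that begins with $\alpha$. (If two images begin with $\alpha$, both are prefixes of $h(u)$.) Likewise, the part after the last $\beta$ is either $\epsilon$ or one fixed word $E$ that ends with $\alpha$.

*Insertions.* Suppose that inserting a new letter $\gamma$ at some places in the images gives another solution $\tilde h$ of $u=v$. We claim that

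$$\tilde h=\theta\circ h\quad\text{with}\quad\theta(\alpha)\in\gamma^*\alpha\gamma^*,\ \ \theta(\beta)\in\gamma^*\beta\gamma^*. \tag{2}$$

By (R2), $\tilde h=\theta\circ h_0$, where $h_0$ has at most two markers. Erase $\gamma$ from their $\theta$-images. The images of $h$ are products of constants and the resulting words. By (R1), (R3) and (R4), these words are $\alpha$ and $\beta$. This proves (2).

*Gaps.* A *gap* is the possibly empty factor between two consecutive occurrences of $\beta$. Read through $u$, a gap of $h(u)$ is of one of two kinds:

* an *inner gap* of one of the three images;
* a *junction* $e\lambda s$ between consecutive variables, with $e\in\{\epsilon,E\}$, $\lambda\in\Sigma^*$ and $s\in\{\epsilon,S\}$.

Call $(e,s)$ the *shape* of the junction. The same gap can also be read through $v$. Identifying the two readings of every gap partitions the inner gaps of the images and the junctions of $u$ and $v$ into classes. All members of a class spell the same word.

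Every class contains a junction. Otherwise we could insert $\gamma$ at the start of every inner gap in that class and retain a solution. No image would begin or end with $\gamma$. By (R1), the map $\theta$ in (2) would then insert nothing, a contradiction.

Some class contains junctions of different shapes. Otherwise each inner gap inherits one factorization $e\lambda s$ from its class. We could then insert $\gamma$ after each factor $E$ in these factorizations, and after each final $E$ of an image, and retain a solution. In (2), the word $\theta(\alpha)$ would end with $\gamma$. But an image that begins with $S$ receives no $\gamma$ before its first $\beta$, a contradiction.

Counting occurrences of $\alpha$ shows that two different shapes in one class must be $(E,\epsilon)$ and $(\epsilon,S)$. Thus $E\lambda=\lambda'S$ for some $\lambda,\lambda'\in\Sigma^*$. It follows that $E=\lambda'A$ and $S=A\lambda$, where $A$ begins and ends with $\alpha$.

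Since every inner gap spells a junction, every image is a product of constants and blocks $s\beta e$. So the images lie in the free monoid generated by $\Sigma$, $\beta$ and $A$. As $h$ is reduced, $A=\alpha$.

*Reflection.* Let $\psi$ be the automorphism of the free group that fixes $\Sigma$ and satisfies

$$\psi(\alpha)=(\lambda\alpha\lambda')^{-1},\qquad \psi(\beta)=\alpha\lambda'\,\beta\,\lambda\alpha .$$

Then $\psi(S)=(\alpha\lambda')^{-1}$ and $\psi(E)=(\lambda\alpha)^{-1}$. So $\psi$ sends each block $s\beta e$ to a positive word with one $\beta$. If the block has $j$ occurrences of $\alpha$, its image has $2-j$.

Hence $\psi\circ h$ is a spanning substitution with the kernel of $h$. Its marker counts are $2v_\beta-v_\alpha$ and $v_\beta$. Their sum is lexicographically smaller than $v_\alpha+v_\beta$, so the induction hypothesis applies. ∎

**Theorem 5.** *Every finite set of substitutions of rank at least 2, on a common set of at most three variables, has a subset of at most 54 members with the same intersection of kernels.*

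**Proof:** Take a minimal subset with the same intersection. Each member then has a *private equation*, which it violates and all other members satisfy. We may assume that there are at least two members. All are then noninjective, so by (R2) there are three variables and every rank is 2. Replace each member by the substitution given by Theorem 4.

If a marker occurs in only one image, then by (R1) and (R3) that image is the marker itself, and so the other marker is missing from it. After naming the variables and markers suitably, every member is therefore of one of two types.

* Type A: $h(X)=\alpha$ and $h(Y)=\beta$.
* Type B: $\beta$ is missing from $h(X)$, and it occurs $p$ times in $h(Y)$ and $q$ times in $h(Z)$, where $1\le p\le q$ and $\gcd(p,q)=1$.

*Type A.* Fix which variable plays the role of $Z$, and treat $X$ and $Y$ as constants. Each member is then given by a value $W$ for the single unknown $Z$.

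Suppose there are five members $W_1,\dots,W_5$, with $W_1$ longest. By (NS), the private equations of $W_1$ and $W_2$ have solution sets $(PQ)^*P$ and $(P'Q')^*P'$, with $PQ$ and $P'Q'$ primitive. Both sets contain $W_3$ and $W_4$, where we may take $|W_3|<|W_4|$. So $W_4=(PQ)^iW_3=(P'Q')^jW_3$ with $i,j\ge1$, which gives $PQ=P'Q'$. Now $W_1\in(P'Q')^*W_3\subseteq(PQ)^*P$, a contradiction. There are at most four members for each choice of $Z$.

*Type B.* Fix the roles of all three variables. Set one member aside, and keep its private equation $u=v$, which all remaining members satisfy.

For every member, $h(X)$ contains $\alpha$. Otherwise (R1), (R3) and (R4) would make $h(Y)$ and $h(Z)$ the two markers. In particular no image is empty. Cancel common prefixes and suffixes in $u=v$.

Suppose the first symbols of the two sides are not $Y$ and $Z$. Then they are a variable $V$ and a symbol $b$, where either $b$ is a constant, or $b=X$ and $V\in\{Y,Z\}$. In both cases $h(b)$ is a proper prefix of $h(V)$ for every remaining member. Replace $V$ by $bV$ in all equations, and delete this prefix from every $h(V)$.

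The members remain reduced and of type B, the equations keep their truth values, and $u=v$ remains nontrivial. The same step is available at the right end. Since the images get shorter, we may assume that $u$ begins with $Y$, that $v$ begins with $Z$, and that the last symbols are $Y$ and $Z$ in some order. By (R1), the words $h(Y)$ and $h(Z)$ now begin and end with $\beta$, and $h(X)$ begins with $\alpha$.

Let $u_0$ be the part of $u$ before its first $Z$, or all of $u$ if it has none. Then $h(Z)$ is a prefix of $h(u_0)^\omega$. Write $u_0^\omega=Yd_1Yd_2\cdots$ with $d_i\in(\Sigma\cup\{X\})^*$. The patterns $d_i$ do not depend on the member.

If $p=1$, then $h(Y)=\beta$, and $h(Z)$ is a product of constants, $h(X)$ and $\beta$. Since $h$ is reduced, $h(X)=\alpha$. These members are of type A, so there are at most four of them.

If $p\ge2$, then $q>p$. Let $y_1,\dots,y_{p-1}$ and $z_1,\dots,z_{q-1}$ be the inner gaps of $h(Y)$ and $h(Z)$. Read the indices of the $y_i$ modulo $p$. The prefix property and its mirror image give

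$$z_i=y_i\ \text{ if } p\nmid i,\qquad z_i=y_{i-q}\ \text{ if } p\nmid i-q,\qquad z_p=h(d_1).$$

Hence $y_q=y_{2q}=\dots=y_{(p-1)q}$, and these are all the $y_i$. Since $p$ never divides both $i$ and $i-q$, all inner gaps equal $h(d_1)$. As before $h(X)=\alpha$. So, for one word $d$ independent of the member,

$$h(Y)=\beta(d\beta)^{p-1},\qquad h(Z)=\beta(d\beta)^{q-1}.$$

Now cut both sides of an arbitrary equation into maximal runs of the variables $Y,Z$ joined by $d_1$. Such a member satisfies the equation exactly when the words around and between the runs agree and corresponding runs receive equally many $\beta$'s. The first condition does not depend on the member. The second is a homogeneous linear system in $(p,q)$.

Distinct coprime pairs are linearly independent. An equation satisfied by two such members is therefore satisfied by all, and there are at most two of them.

Altogether there are at most $3\cdot4+6\cdot(1+4+2)=54$ members. ∎

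## 5 Learning three-variable patterns

A *key* $K$ consists of a set of at most three variables, a mode (erasing or nonerasing), and at most 216 pairs $(h,w)$. In each pair, $w\in\Sigma^*$ and $h$ is a substitution whose images are factors of $w$. A pattern $\sigma$ over these variables *fits* $K$ if $h(\sigma)=w$ for every pair.

The language $L_K$ consists of the words $w'$ for which some substitution $h'$ satisfies $h'(\sigma)=w'$ for **every** pattern $\sigma$ that fits $K$. Here $h'$ must be allowed by the mode, and its images must be factors of $w'$. If $K$ has no pairs, or no pattern fits it, put $L_K=\emptyset$.

Membership in $L_K$ can be decided in polynomial time. Form the graph whose vertices are the tuples of positions in the words of $K$. An edge labelled $b$ advances in each word over the corresponding image of $b$. The fitting patterns label the paths from the initial tuple to the final one. Delete all vertices that lie on no such path.

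Now try each of the polynomially many $h'$. It sends all these paths to $w'$ exactly when the vertices can be assigned positions in $w'$, with $0$ at the start and $|w'|$ at the end, so that every edge labelled $b$ spans an occurrence of $h'(b)$. The assignment is forced, and one search of the graph checks it.

**Theorem 6.** *Let $L$ be the erasing or nonerasing language of a pattern with at most three variables, and let $T\subseteq\Sigma^{\le m}$. There are a key $K$ with words from $T$ and a union $U$ of at most $(m+1)^3$ slices such that $L\cap T=(L_K\cup U)\cap T$.*

**Proof:** Let $\pi$ be the pattern. For each $w\in L\cap T$ choose an allowed substitution $h_w$ with $h_w(\pi)=w$. Group these substitutions by their vectors of image lengths, and form the stack of each group. There are at most $(m+1)^3$ groups.

Suppose a stack $\theta\circ h_0$ has rank at most 1. Regard the marker of $h_0$, if there is one, as a variable whose length is that of its $\theta$-image. Then $h_0(\pi)$ defines a slice that contains the words of the group. Every word of this slice arises from $\pi$ by a substitution with the same image lengths, so the slice lies in $L$. Let $U$ be the union of these slices.

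Apply Theorem 5 to the remaining stacks. Replace each of the at most 54 selected stacks by at most four of its substitutions, as in Section 2. Let $K$ consist of the corresponding pairs $(h_w,w)$, with the variables of $\pi$ and the mode of $L$.

The pattern $\pi$ fits $K$, so $L_K\subseteq L$. If $\sigma$ also fits $K$, then $\sigma=\pi$ lies in the kernel of every remaining stack. Hence $h_w(\sigma)=w$ for every word $w$ of the remaining groups, and all these words lie in $L_K$. ∎

Let $\mathcal C_{s,t}$ be the class of all Boolean functions of $s$ pattern languages with at most one variable and $t$ pattern languages with at most three variables. Each language may be erasing or nonerasing. The Boolean function need not have a short description.

**Theorem 7.** *For every fixed $t$, the class $\mathcal C_{s,t}$ is agnostically learnable under all distributions on $\Sigma^{\le m}\times\{0,1\}$ in time polynomial in $s$, $m$, $\log|\Sigma|$, $1/\varepsilon$ and $\log(1/\delta)$.*

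**Proof:** Any $t$ keys divide the words into at most $2^t$ *cells*, according to membership in their languages. A *feature* is the indicator function of the intersection of a cell with a slice. Only keys and slices with words of length at most $m$ are used. The set $\mathcal G$ of all features satisfies $\log|\mathcal G|=O((t+1)m\log|\Sigma|)$.

*Representation.* Let $T$ be the set of words in a sample, and let $C\in\mathcal C_{s,t}$. Apply Theorem 6 to its $t$ three-variable patterns. On the words of $T$ in one cell and of one length, $C$ is a Boolean function of at most $r=s+t(m+1)^3$ slices. By Theorem 3, $C$ agrees on $T$ with a linear combination of features of weight at most

$$B=2^t\bigl(1+9(r+1)^9m^4\bigr).$$

These features can be taken from a polynomial-size list computed from $T$. There are polynomially many keys with words from $T$. A slice that meets $T$ in at most one word can be dropped or replaced by that word.

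A slice containing two different words $w,w'\in T$ is determined by them, the position of its first variable block, and the block length. Indeed, the first block gives the least offset at which the two substituted strings differ. After any block, the next disagreement of $w$ and $w'$ lies at that offset in the next block.

*Algorithm.* Draw $M$ examples $(w_i,y_i)$ and compute the list. By linear programming, find a combination $f$ of listed features, of weight at most $B$, that minimizes $\sum_i|f(w_i)-y_i|$. Then use a second sample to choose the threshold $\tau$ for which the hypothesis $[f(w)\ge\tau]$ makes the fewest errors.

*Analysis.* Put $\ell_f(w,y)=\min\{1,|f(w)-y|\}$. The combinations of features from all of $\mathcal G$ with weight at most $B$ have Rademacher complexity at most $B\sqrt{2\ln(2|\mathcal G|)/M}$. The loss is bounded and 1-Lipschitz. By the standard generalization bound [17, Chapter 26], with probability at least $1-\delta/3$ every such combination satisfies

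$$\mathbb E\,\ell_f\le\frac1M\sum_i\ell_f(w_i,y_i)+2B\sqrt{\frac{2\ln(2|\mathcal G|)}{M}}+\sqrt{\frac{2\ln(6/\delta)}{M}} .$$

Choose $M=O\bigl((B^2\log|\mathcal G|+\log(1/\delta))/\varepsilon^2\bigr)$ so that the last two terms sum to at most $\varepsilon/4$. By Hoeffding's inequality, with probability at least $1-\delta/3$ a fixed optimal member of $\mathcal C_{s,t}$ has empirical error at most $\mathrm{opt}+\varepsilon/4$. Its representation on the sample is feasible for the linear program. The computed $f$ therefore has $\mathbb E\,\ell_f\le\mathrm{opt}+\varepsilon/2$.

For $\tau$ uniform in $(0,1)$, the probability that $[f(w)\ge\tau]$ differs from $y$ is at most $\ell_f(w,y)$. So some threshold has error at most $\mathrm{opt}+\varepsilon/2$. The thresholds of a fixed function have VC-dimension at most 1. A second sample of size $O(\log(2/\delta)/\varepsilon^2)$ thus yields error at most $\mathrm{opt}+\varepsilon$, with probability at least $1-\delta/3$. ∎

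Taking $s=0$ and $t=1$ gives the result of the title. Taking $t=0$ covers unions, intersections and decision trees of one-variable patterns.

The theorem also applies to distributions that only favour short strings, as considered in [13]. If words longer than $m$ have total probability at most $\varepsilon\le1/2$, discarding them costs at most a further $\varepsilon$ in error.

## 6 Unions of length-bounded pattern languages

In [13] the length bound is a constant, and the running time may be polynomial in $|\Sigma|$. The next theorem identifies the length at which agnostic learning of unions becomes as hard as learning DNF formulas. It also shows why $t$ is fixed in Theorem 7. All running times below are also polynomial in $m$, $1/\varepsilon$ and $\log(1/\delta)$.

**Theorem 8.**

*(a) Unions of patterns of length at most 2 are agnostically learnable in time polynomial in $|\Sigma|$.*

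*(b) If the same holds for length at most 3, then DNF formulas are PAC-learnable in polynomial time.*

*(c) The conclusion of (b) also follows if unions of $s$ two-variable patterns over $\{0,1\}$ are agnostically learnable in time polynomial in $s$.*

**Proof (a)** Up to renaming, $XY$ is the only pattern of length at most 2 with two variables. There are $O(|\Sigma|^2)$ others. Apply Theorem 7 with $t=1$.

**Proof (b)** Kearns, Schapire and Sellie [9] showed that a polynomial-time agnostic learner for conjunctions, or equivalently for disjunctions, gives a polynomial-time PAC learner for DNF formulas.

Let $\Sigma$ consist of the $2n$ literals on $n$ Boolean variables and one further letter. Encode an assignment by listing its true literals between two copies of that letter. The pattern $XcY$ generates this word exactly when the literal $c$ is true, in both the erasing and the nonerasing case. Every disjunction is therefore a union of patterns of length 3. A learner that competes with all such unions competes with all disjunctions.

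**Proof (c)** Use the same reduction, writing the $i$-th literal as $10^i1$ and the further letter as $1$. ∎

Daniely and Shalev-Shwartz [4] showed that DNF formulas are not learnable in polynomial time, assuming that refuting random $K$-SAT formulas is hard. Under their assumption, the question left open in [13] has a negative answer for every length bound of at least 3.

## 7 Conclusion

Three-variable patterns, and Boolean functions of polynomially many one-variable patterns, can be learned agnostically in time polynomial in the length of the examples. The learner does not search for a best pattern. It optimizes over a larger convex class, whose complexity is controlled by Theorems 3 and 5.

The degree of the polynomial is large, and we have not tried to reduce it. We do not know whether a learner for two or three variables can output a pattern. The method also stops short of four variables. There it would need Theorem 5 for substitutions of rank 2 on four variables. This includes a constant bound on independent systems of two-variable equations with constants, which we have not proved.
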